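# An Exponential Routing–Decoding Lower Bound for Position-Only, Normalization-Free ReLU Induction Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial induction head learns a cellular automaton in context by gathering $k$-cell neighborhoods in one layer and comparing them in the next. The paper that introduced this circuit proposed a *routing–decoding tradeoff*: with $h$ gathering heads, the MLP should need width exponential in $k/h$. Its argument counted the neurons of one decoder, but a circuit need not decode neighborhoods to compare them. We prove the tradeoff for all circuits with position-only first-layer attention, a ReLU MLP and no normalization. On any sufficiently large torus, if such a circuit scores matching neighborhoods above non-matching ones using $\ell$ hidden layers of width $w$, then
$$w+1\ \ge\ 2^{ck/(h\ell)}/k .$$
The embedding dimension, numerical precision and positional attention patterns are unrestricted. A construction of width $O(h\log V\cdot 2^{2k/(h\ell)})$ for $V$ states shows that the exponent is optimal up to a constant factor. Our absolute constant $c$ is very small, so the result is asymptotic.

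## 1 Introduction

Induction heads predict a token by finding earlier occurrences of its context and copying what followed [3]. For cellular automata, the context is a neighborhood of $k$ cells scattered through a flattened sequence. The *spatial induction head* of [1] gathers these cells in Layer 1 and compares neighborhoods in Layer 2.

In that construction, Layer 1 attention depends only on positions. Each of $h$ heads compresses about $k/h$ cells into a weighted sum, and a ReLU MLP of width exponential in $k/h$ undoes the compression. The authors describe this cost as fundamental. Their justification [1, Remark E.5] counts the indicator functions in their own decoder.

A later version [2] obtains polynomial width with one head by letting attention weights depend on cell states. This leaves the original question open: was the exponential cost a defect of one decoder, or does position-only routing force it?

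The difficulty is that comparing can be easier than decoding. If a number $z$ encodes a neighborhood, then the key $(z,z^2)$ and query $(2z',-1)$ test whether $z=z'$ without recovering any cell. A lower bound must exclude every small piecewise linear substitute for this parabola.

This paper makes three contributions.

1. We prove that position-only, normalization-free ReLU circuits need $h\ell\log((w+1)k)=\Omega(k)$ to match neighborhoods on large tori. This holds for every neighborhood shape and allows attention spread over the whole sequence (Theorem 4.3).
2. We give a construction with the same order of exponent. For fixed $V$, polynomial width in this class is therefore possible exactly when $h\ell=\Omega(k/\log k)$ (Theorem 4.4 and Corollary 4.5).
3. We prove a geometric theorem on which the lower bound rests. After a low-rank projection of the Boolean cube, a small ReLU network has a linear region containing parallelograms that no bi-affine score can match (Theorem 4.2).

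## 2 Related work

**Spatial induction heads.** Write $\mathcal U$ for the at most $2k$ offsets that a token must read. The position-only construction of [1] has width $4hV^{\lceil|\mathcal U|/h\rceil}$. The content-dependent construction of [2] has one head and width at most $2(V-1)|\mathcal U|^3+3$. Our proofs use no result from either paper.

**Markov chains.** Rajaraman et al. [4] prove a tradeoff between heads and depth for order-$k$ induction heads, under an assumption on attention patterns. Their bound concerns models without MLPs. With layer normalization, they and Ekbote et al. [5] construct induction heads whose dimension is independent of $k$. Like these works, we define an induction head through its attention scores.

**Lower bounds.** Communication arguments apply at bounded precision [6, 7], and VC-dimension arguments bound the MLP size of one-layer models at infinite precision [8]. Counting activation patterns [9] bounds networks that must *recover* bits from a low-dimensional code; see [10, Appendix H.4]. Section 4.1 explains why that count does not suffice for matching. We know of no published lower bound exponential in $k/h$ for matching.

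**Techniques.** We adapt the subdivision of a polyhedron by distance to its facets [11, 12] and Goemans's lemma on the scales of subset sums [13]. Lemma B.3 is a metric version of a theorem of Jain, Sah and Sawhney [14], which builds on Nederlof et al. [15]. Lemma B.4 uses a random-order entropy argument as in [16], and its walk is a constructive substitute for the Kaimanovich–Vershik inequality [17]. The upper bound combines bit extraction [18] with polynomial addressing [19].

## 3 Formulating the tradeoff

### 3.1 Automata and token sequences

Let $\mathcal G=\mathbb Z_{W_1}\times\dots\times\mathbb Z_{W_d}$ and $\mathcal S=\{0,\dots,V-1\}$, with $V\ge2$. A neighborhood $\mathcal N$ consists of $k\ge2$ distinct integer offsets in $[-\rho,\rho]^d$. For $t\ge1$, the *configuration* of cell $(t,i)$ is $(x_{t-1,i+\delta})_{\delta\in\mathcal N}$. An unknown rule $f:\mathcal S^k\to\mathcal S$ maps it to $x_{t,i}$.

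A trajectory of $T\ge2$ steps is written in row-major order, with separators between steps and optionally between rows. Position $p$ is a *query* if position $p+1$ holds a cell with $t\ge1$, called its *target*. A *precedent* is a cell with $t\ge1$ at a position at most $p$. It is *matching* if it has the target's configuration.

We call the torus **large** if its fundamental domain contains $2^{8k}$ disjoint boxes of side $6\rho+1$. For comparison, observing every configuration already takes at least $V^k$ cells.

### 3.2 Position-only circuits

**Definition 3.1 (Circuit).** Let $h,\ell\ge1$ and $w\ge0$. An *$(h,\ell,w)$-circuit* has three stages.

1. **Routing.** With $b_p=\mathrm{emb}(x_p)+\mathrm{pos}_p$, it computes
$$b_p+\sum_{\gamma=1}^h\sum_{p'\le p}\alpha^\gamma_{pp'}M^\gamma b_{p'} .\tag{1}$$
The matrices $M^\gamma$ are arbitrary. The weights $\alpha^\gamma_{pp'}$ are arbitrary but do not depend on the tokens.
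2. **Decoding.** A ReLU network with $\ell$ hidden layers of at most $w$ units maps (1) to a vector $o_p$. Skip connections are allowed: every unit, and the affine output, may read the input and all earlier layers.
3. **Scoring.** A Layer 2 head computes $S_{pp'}=\beta_{pp'}(o_p,o_{p'})$, where each $\beta_{pp'}$ is affine in each argument.

The last stage includes dot products with relative biases or rotary embeddings. There is no normalization. Dimensions and real parameters are unrestricted and may depend on $\mathcal G$ and $T$.

**Definition 3.2 (Success).** A circuit *matches* if, on every trajectory and at every query, each matching precedent scores strictly above each non-matching precedent.

It is an *exact copier* if the following hold:

- Its logits are $\sum_{p'\le p}\mathrm{softmax}(S_{p\cdot})_{p'}\,\psi(x_{p'})$ for a fixed map $\psi$ from tokens to $\mathbb R^V$.
- Its attention weights at queries in step 1 do not depend on the states of step 1.
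- The correct state has the strictly largest logit whenever a matching precedent exists.

Matching is the score-gap requirement of [1, Definition E.8], restricted to precedents and with any positive gap. An exact copier is judged by its predictions instead.

## 4 The cost of position-only routing

On binary inputs, each head passes one linear form to the MLP. We therefore study ReLU networks applied to a low-rank projection of the cube. The *activation pattern* of an input is the set of units with positive pre-activation. On inputs that share a pattern, the network is affine.

### 4.1 Why counting regions is not enough

A network has few activation patterns, so one might try to show that each serves few configurations. The following example obstructs this approach.

**Example 4.1.** Take a circuit of $g$ NAND gates that squares an $m$-bit integer. Give each gate an output bit $o$ and a slack bit $s$, so that there are $k=m+2g$ bits in total. For gate inputs $a,b$, the equation $a+b+2o-s=2$ has exactly one solution in bits, and that solution has $o=1-ab$.

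The defect of each equation is an integer in $[-3,2]$. Let $z_1$ be the sum of the defects with weights $1,4,4^2,\dots$. Then $|z_1|<1/2$ holds exactly on the $2^m$ valid computations. Let $z_2$ and $z_3$ be the linear forms giving the input and output integers. On this slab,
$$2z_2(c)z_2(x)-z_3(x)=z_2(c)^2-\big(z_2(c)-z_2(x)\big)^2 ,$$
which is uniquely maximized at $x=c$.

With fast multiplication [20], one convex region of $\mathbb R^3$ thus holds $2^{k^{1-o(1)}}$ configurations, all matched by a bi-affine score. A general bound of $2^{o(k)}$ per region would imply a superlinear circuit lower bound for squaring.

### 4.2 Parallelograms in a linear region

Suppose a bi-affine score satisfies $S(c,c)>S(c,x)$ for distinct cube points in some region. For a direction $v$, the function $\lambda(c)=S(c,y+v)-S(c,y)$ is affine and does not depend on $y$. Whenever $y$ and $y+v$ are cube points in the region,
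$$\lambda(y)<0<\lambda(y+v).$$
All such $y$ therefore lie in a slab whose thickness is one step in direction $v$. This is impossible if the projection of $v$ is a small combination of projected differences between such points. The next theorem finds this situation.

**Theorem 4.2 (Parallelograms).** *Let $n\ge2$ and $r,\ell\ge1$. Let $\Pi:\mathbb R^n\to\mathbb R^r$ be linear, and apply to $\Pi x$ a ReLU network with $\ell$ hidden layers of width at most $w$. Suppose*
$$r\ell\log_2((w+1)n)\le10^{-11}n .$$
*Then there are $v\ne0$ and a nonempty finite list of pairs $(y_i,u_i)$ such that:*

1. *all the points $y_i,\ y_i+u_i,\ y_i+v,\ y_i+u_i+v$ lie in $\{0,1\}^n$ and have the same activation pattern, for all $i$;*
2. *$\Pi v=\sum_i\vartheta_i\Pi u_i$ with $\sum_i|\vartheta_i|\le1/2$.*

Appendix B gives the proof. It finds many cube points deep inside one region and deduces that the whole cube splits into few small clusters. A random walk then produces $v$ on coordinates that the $u_i$ do not use.

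### 4.3 The tradeoff

One obstacle remains. Attention may cover the whole sequence, so a query can read the key's neighborhood and supply a quadratic term. Appendix C selects three tokens whose dependence on one another's neighborhoods is dominated by background cells. We then use those cells to cancel the unwanted term exactly.

**Theorem 4.3 (Lower bound).** *Let $c=10^{-12}$. For every neighborhood of $k\ge2$ cells, every $V,T\ge2$ and every large torus, an $(h,\ell,w)$-circuit that matches, or is an exact copier, satisfies*
$$h\ell\log_2((w+1)k)\ \ge\ ck .$$

**Theorem 4.4 (Upper bound).** *For every torus, horizon and neighborhood, and all $1\le h\le2k$ and $\ell\ge1$, there is an $(h,\ell,w)$-circuit that both matches and is an exact copier, with*
$$w\le2h\lceil\log_2V\rceil\,2^{\lceil 2k/(h\ell)\rceil}.$$
*It uses softmax dot-product attention and residual dimension $O(k\log V)$.*

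Appendices D and E prove these theorems. Taking logarithms gives the following.

**Corollary 4.5.** *Fix $V$, and let $w^*$ be the least width of a matching $(h,\ell,w)$-circuit on a large torus. If $h\ell\log_2k\le ck/2$, then*
$$\log(w^*+1)=\Theta\!\left(\frac{k}{h\ell}\right).$$
*Width polynomial in $k$ is possible if and only if $h\ell=\Omega(k/\log k)$.*

## 5 Consequences and scope

**How far the original construction can be improved.** At $\ell=1$, the base $V$ in [1] can be replaced by an absolute constant, at the cost of a factor $\log V$. The residual dimension can be made linear in $k$. No position-only routing, embedding or ReLU decoder reduces the order $k/h$ of the exponent in the range of Corollary 4.5.

**Content-dependent routing is exponentially stronger.** With one head, one hidden layer and fixed $V$, the construction of [2] has width $O(k^3)$. Position-only routing needs width $2^{\Omega(k)}$ on large tori. This gap arises even though the locations to be read never depend on the data.

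**Piecewise linearity is needed.** With a squaring activation, two position-only heads and the parabola of Section 1 give constant MLP width. Theorem 4.3 does not cover GELU or layer normalization, both of which appear in the experiments of [1].

**The bound is asymptotic and worst-case.** It says nothing at the small values of $k$ used in those experiments. It also does not cover predictors that meet neither part of Definition 3.2.

## 6 Conclusion and future work

For position-only, normalization-free ReLU circuits, the routing–decoding tradeoff holds whether or not the circuit decodes. Heads and MLP depth enter its exponent only through their product.

Three questions remain open. The first is the best constant $c$. The second is whether the bound survives errors on a small fraction of configurations. The third is whether it holds when the query may be an arbitrary function of the neighborhood.

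## References

[1] Anonymous. Spatial induction heads: In-context learning of multidimensional cellular automata. Submitted to NeurIPS 2026.

[2] K. Kazemian, M. Xu, J. Thickstun, and S. Dean. Spatial induction heads: In-context learning of multidimensional cellular automata. arXiv:2610.09124, 2026.

[3] C. Olsson et al. In-context learning and induction heads. arXiv:2209.11895, 2022.

[4] N. Rajaraman, M. Bondaschi, K. Ramchandran, M. Gastpar, and A. V. Makkuva. Transformers on Markov data: Constant depth suffices. *NeurIPS*, 2024.

[5] C. Ekbote et al. What one cannot, two can: Two-layer transformers provably represent induction heads on any-order Markov chains. arXiv:2508.07208, 2025.

[6] C. Sanford, D. Hsu, and M. Telgarsky. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332, 2024.

[7] L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

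[8] A. Kozachinskiy et al. Strassen attention, split VC dimension and compositionality in transformers. arXiv:2501.19215, 2025.

[9] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

[10] X. Li, L. Lin, D. Shi, J. Jiang, J. Gao, and A. Han. The ball and the box: Two geometries of computation in superposition. arXiv:2610.11744, 2026.

[11] A. C. Hayes and D. G. Larman. The vertices of the knapsack polytope. *Discrete Applied Mathematics*, 6, 1983.

[12] W. Cook, M. Hartmann, R. Kannan, and C. McDiarmid. On integer points in polyhedra. *Combinatorica*, 12, 1992.

[13] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, 1998.

[14] V. Jain, A. Sah, and M. Sawhney. Anticoncentration versus the number of subset sums. *Advances in Combinatorics*, 2021:6.

[15] J. Nederlof, J. Pawlewicz, C. Swennenhuis, and K. Węgrzycki. A faster exponential time algorithm for bin packing with a constant number of bins via additive combinatorics. *SODA*, 2021.

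[16] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[17] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: Boundary and entropy. *Annals of Probability*, 11, 1983.

[18] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

[19] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[20] A. Schönhage and V. Strassen. Schnelle Multiplikation großer Zahlen. *Computing*, 7, 1971.

[21] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 13, 1972.

[22] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51, 1945.

## A Notation and standard facts

Logarithms and entropies are in base 2, and $H_2$ is binary entropy. The linear part of an affine map $g$ is written $\dot g$. We use five standard facts.

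**(F1) Dominating bases.** A finite family of vectors spanning a space of dimension at most $r$ has a subfamily of size at most $r$ that expresses every member with coefficients in $[-1,1]$. To see this, take a basis of maximum volume and apply Cramer's rule. If all the vectors vanish, take the empty subfamily.

**(F2) Sauer–Shelah [21].** If $A\subseteq\{0,1\}^n$ and $|A|>\sum_{j\le m}\binom nj$, then $A$ projects onto all of $\{0,1\}^\Sigma$ for some $\Sigma$ with $|\Sigma|>m$. Also, $\sum_{j\le\theta n}\binom nj\le2^{H_2(\theta)n}$ for $\theta\le1/2$. We use $H_2(1/3)<0.92$ and $H_2(1/10)<0.47$.

**(F3) Erdős–Littlewood–Offord [22].** Suppose an affine function of independent uniform bits has at least $t$ coefficients of magnitude at least $\theta>0$. It lands in any given half-open interval of length $\theta$ with probability at most $t^{-1/2}$.

**(F4) Activation patterns.** On $\mathbb R^h$, any $w$ affine functions have at most $\sum_{j\le h}\binom wj\le(w+1)^h$ positivity patterns. Hence $\ell$ hidden layers have at most $(w+1)^{h\ell}$ activation patterns.

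**(F5) Pinsker.** For $p\in[0,1]$, we have $1-H_2(p)\ge(1-2p)^2/2$.

## B Deferred proofs for parallelograms

Throughout this appendix, $\eta=10^{-6}$.

### B.1 Many points lie deep inside one region

**Lemma B.1 (Few scales; after Goemans).** *For an affine function $g$, the nonzero values of $|g|$ on $\{0,1\}^n$ meet at most $8(n+1)^2$ intervals $[2^e,2^{e+1})$ with $e\in\mathbb Z$.*

*Proof.* Fix the parity of $e$. Choose one point for each occupied interval of that parity, and call these $x_1,\dots,x_q$ in decreasing order of $|g|$. Then $|g(x_{i+1})|<|g(x_i)|/2$, so the numbers $g(x_i)$ have distinct subset sums. The vectors $(x_i,1)$ must also have distinct subset sums. Thus $2^q\le(q+1)^{n+1}$. Since $\log(q+1)\le2\sqrt q$, we get $q\le4(n+1)^2$. □

**Lemma B.2 (Stable ball).** *Let $\Pi$ and the network be as in Theorem 4.2, and put $B=17\cdot10^6\,r(n+1)^2$. There are $x^0\in\{0,1\}^n$ and a seminorm $\|\cdot\|$ vanishing on $\ker\Pi$ such that:*

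1. *all cube points with $\|x-x^0\|<1$ have the same activation pattern;*
2. *at least $2^n(1+wB)^{-r\ell}$ cube points satisfy $\|x-x^0\|\le\eta$.*

*Proof.* For affine $g$ and a cube point $x$, define the scale $\mathrm{sc}_g(x)=|g(x)|$ if $g(x)\ne0$. Otherwise let it be the least nonzero value of $|g|$ on the cube, or 1 if there is none. For cube points $x,y$,
$$|g(y)-g(x)|<\mathrm{sc}_g(x)\quad\Longrightarrow\quad\operatorname{sign}g(y)=\operatorname{sign}g(x).\tag{2}$$

Cut each positive or negative dyadic interval into $r/\eta$ equal bins, and make $\{0\}$ one more bin. By Lemma B.1, the values of $g$ occupy at most $B$ bins. If $g(x)$ and $g(y)$ share a bin, then $|g(y)-g(x)|\le(\eta/r)\,\mathrm{sc}_g(x)$.

We construct sets $\{0,1\}^n=A_0\supseteq\dots\supseteq A_\ell$ such that the first $t$ layers have a constant pattern on $A_t$. Given $A_{t-1}$, freeze its pattern. The pre-activations of layer $t$ become at most $w$ affine functions $g_i$ of $x$, whose linear parts vanish on $\ker\Pi$.

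For $x\in A_{t-1}$, choose a dominating basis of the linear forms $\dot g_i/\mathrm{sc}_{g_i}(x)$, with index set $I(x)$. Label $x$ by $I(x)$ and by the bins of $g_i(x)$ for $i\in I(x)$. There are at most $\sum_{j\le r}(wB)^j\le(1+wB)^r$ labels. Let $A_t$ be a largest label class.

For $x,y\in A_t$, each basis form chosen at $x$ has magnitude at most $\eta/r$ on $y-x$. Domination gives
$$|\dot g_i(y-x)|\le\eta\,\mathrm{sc}_{g_i}(x)\qquad\text{for every }i.\tag{3}$$
By (2), layer $t$ has a constant pattern on $A_t$.

Finally, pick $x^0\in A_\ell$ and set $\|u\|=\max_g|\dot g(u)|/\mathrm{sc}_g(x^0)$. The maximum runs over the functions from all $\ell$ stages, and is zero if there are none. Part 1 follows from (2) by induction on the layers. Part 2 follows from (3) and the size of $A_\ell$. □

### B.2 One dense cluster gives a small cover

**Lemma B.3 (Covering; after [14, 15]).** *Suppose that $A\subseteq\{0,1\}^n$ lies within distance $\eta$ of a point in some seminorm, and that $|A|\ge2^{(1-\varepsilon)n}$ with $\varepsilon=10^{-10}$. Then the cube can be partitioned into at most $2^{n/24000}$ parts of diameter at most $1/5$.*

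*Proof.* Put $q=5\cdot10^4$. Let $Y$ be a maximal set of cube points with pairwise distances greater than $2q\eta$. Assigning each cube point to a nearest member of $Y$ gives $|Y|$ parts of diameter at most $4q\eta=1/5$.

Let $qA\subseteq\mathbb Z^n$ be the set of sums of $q$ elements of $A$. It has diameter at most $2q\eta$, so its translates $y+qA$ for $y\in Y$ are disjoint.

Let $P=\mathrm{Bin}(q,1/2)^{\otimes n}$ and $P'=\mathrm{Bin}(q+1,1/2)^{\otimes n}$. Since $P$ is the law of a sum of $q$ uniform cube points, $P(qA)\ge2^{-q\varepsilon n}$.

Coordinate $j$ contributes to $P(s)/P'(s+y)$ the factor $2(s_j+1)/(q+1)$ if $y_j=1$, and $2(q+1-s_j)/(q+1)$ if $y_j=0$. Both factors have mean $1+1/(q+1)$ under $P$. Cauchy–Schwarz gives
$$P(qA)^2\le P'(y+qA)\sum_{s\in\{0,\dots,q\}^n}\frac{P(s)^2}{P'(s+y)}=P'(y+qA)\Big(1+\frac1{q+1}\Big)^n .$$
Summing over $y\in Y$ and using disjointness,
$$\log|Y|\le(2q\varepsilon+1.5/q)\,n=4\cdot10^{-5}n<n/24000.\qquad\square$$

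### B.3 Moving a difference to unused coordinates

The next lemma is the central step. It applies to an arbitrary partition, and the permitted number of parts does not shrink as $r$ grows.

**Lemma B.4 (Exchange).** *Let $\Pi:\mathbb R^n\to\mathbb R^r$ be linear, with $r\ge1$ and $r\log(2nr+1)+r+1\le n/5$. Partition $\{0,1\}^n$ into at most $2^{n/8000}$ parts. Call a vector* short *if it is the difference of two points in one part.*

*There are at most $r$ short vectors $u_i$ and a nonzero $v\in\{0,\pm1\}^n$, whose support is disjoint from that of every $u_i$, such that*
$$\Pi v=\sum_i\vartheta_i\Pi u_i,\qquad\sum_i|\vartheta_i|\le1/2 .$$

*Proof.* **Step 1: Choosing repair coordinates.** Let $X$ be uniform on the cube and let $C$ be its part. For $D\subset[n]$ and $j\notin D$, define
$$\iota(D,j)=I\big(X_j;C\mid X_{[n]\setminus(D\cup\{j\})}\big).$$
For every ordering $\tau$ of $[n]$, the chain rule gives
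$$\sum_{t=1}^n\iota\big(\{\tau_1,\dots,\tau_{t-1}\},\tau_t\big)=H(C)\le n/8000 .$$
For uniform $\tau$, one of the first $\lceil n/10\rceil$ terms has mean at most $1/800$. Hence there is a set $D$ with $|D|<n/10$ for which the average of $\iota(D,j)$ over $j\notin D$ is at most $1/800$.

**Step 2: Repairing one bit.** For each $j\notin D$, fix the coordinates outside $D\cup\{j\}$ at a value for which the conditional mutual information is at most $\iota(D,j)$. Write the points of this subcube as $(s,x_j)$ with $s\in\{0,1\}^D$. Within each part, pair as many points $(s,1)$ with points $(s',0)$ as possible. This defines a partial injection $\sigma_j:s\mapsto s'$.

Its domain and image each omit the same fraction $\gamma_j$ of $\{0,1\}^D$. Let $p$ be the fraction of points with $x_j=1$ in the part of a random subcube point. By (F5) and Jensen's inequality,
$$\gamma_j=\mathbb E|1-2p|\le\sqrt{2\iota(D,j)},\qquad\text{so}\qquad\sum_{j\notin D}\gamma_j\le n/20 .$$

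For $s$ in the domain of $\sigma_j$, the *residual*
$$u_{j,s}=s+e_j-\sigma_j(s)$$
is short and is supported on $D\cup\{j\}$.

**Step 3: Reserving a basis.** By (F1), choose at most $r$ residuals $u_i$ whose images under $\Pi$ dominate the images of all residuals. Let $J$ consist of the coordinates outside $D$ and outside the supports of these $u_i$. Then $|J|>0.9n-r$.

**Step 4: An absorbing walk.** Given a start $s^0\in\{0,1\}^D$ and signs $\epsilon\in\{\pm1\}^J$, visit the indices $j\in J$ in order. At index $j$, apply $\sigma_j$ if $\epsilon_j=1$ and $\sigma_j^{-1}$ if $\epsilon_j=-1$. If that map is undefined at the current state, stay in place and call $j$ a *failure*.

With a uniform sign, each step preserves the uniform distribution. Indeed, the total transition probability into a state $s$ is
$$\tfrac12\big(\mathbf 1[s\in\operatorname{im}\sigma_j]+\mathbf 1[s\notin\operatorname{dom}\sigma_j]+\mathbf 1[s\in\operatorname{dom}\sigma_j]+\mathbf 1[s\notin\operatorname{im}\sigma_j]\big)=1 .$$
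From a uniform start, index $j$ therefore fails with probability $\gamma_j$. Fix a start whose expected number of failures is at most $n/20$. By Markov's inequality, at least $2^{|J|-1}$ sign vectors have at most $n/10$ failures.

A successful step from $s$ to $s'$ satisfies $\epsilon_je_j=s'-s+\epsilon_ju$ for a residual $u$. Summing along the walk gives
$$\sum_{j\text{ successful}}\epsilon_je_j=s^{\rm end}-s^0+U(\epsilon),\tag{4}$$
where $U(\epsilon)$ is a signed sum of at most $n$ residuals. Hence $\Pi U(\epsilon)=\sum_i\theta_i(\epsilon)\Pi u_i$ with $|\theta_i(\epsilon)|\le n$.

**Step 5: A collision.** For each sign vector with at most $n/10$ failures, record the end state, the failure set, the signs on that set, and the integers $\lfloor r\theta_i(\epsilon)\rfloor$. The number of records is at most
$$2^{0.1n}\cdot2^{0.47n}\cdot2^{0.1n}\cdot(2nr+1)^r<2^{0.9n-r-1}<2^{|J|-1}.$$
So two distinct sign vectors $\epsilon,\epsilon'$ have the same record.

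Put $v=(\epsilon-\epsilon')/2$, a nonzero vector in $\{0,\pm1\}^J$. Subtracting the two instances of (4) gives $2v=U(\epsilon)-U(\epsilon')$. Thus the coefficients $\vartheta_i=(\theta_i(\epsilon)-\theta_i(\epsilon'))/2$ represent $\Pi v$, and each has magnitude below $1/(2r)$. □

### B.4 Proof of Theorem 4.2

The hypothesis gives $n\ge10^{11}$ and $r\le n$. Hence $B\le n^4$, and
$$r\ell\log(1+wB)\le4r\ell\log((w+1)n)\le10^{-10}n .$$
Take $x^0$ and the seminorm from Lemma B.2, and let $A$ be the set of cube points within $\eta$ of $x^0$. Then $|A|\ge2^{(1-10^{-10})n}$.

By (F2), $A$ projects onto $\{0,1\}^\Sigma$ for some $\Sigma$ with $n'=|\Sigma|>n/3$. Restrict the partition of Lemma B.3 to the subcube supported on $\Sigma$. This leaves at most $2^{n/24000}\le2^{n'/8000}$ parts. Moreover,
$$r\log(2n'r+1)+r+1\le6r\log n\le n'/5 .$$

Lemma B.4 now gives vectors $u_i$ and $v$ supported on $\Sigma$ that satisfy part 2. Add $u_0=0$, with $\vartheta_0=0$, so that the list is nonempty. We have $\|u_i\|\le1/5$. Since the seminorm vanishes on $\ker\Pi$, we also have $\|v\|\le1/10$.

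For each $i$, choose $y_i\in A$ whose restriction to $\Sigma$ equals 1 exactly where $u_i+v$ equals $-1$. The supports of $u_i$ and $v$ are disjoint, so all four points in part 1 lie in the cube. They are within $\eta+3/10<1$ of $x^0$, so they have its activation pattern. □

## C Test inputs and decoupling

In Appendices C and D, we assume for contradiction that a circuit as in Theorem 4.3 satisfies
$$h\ell\log((w+1)k)<10^{-12}k.\tag{5}$$
In particular, $k>10^{12}$ and $h,\ell\le k$.

### C.1 Test inputs

Call the centers of the $2^{8k}$ boxes *sites*. Let $\delta^-$ and $\delta^+$ be the lexicographically least and greatest offsets. The cells $s+\delta^\pm$ are the *markers* of site $s$. The other $n=k-2$ cells of $s+\mathcal N$ are its *free cells*. Write $\mathcal F$ for the set of all free cells.

The *key token* of site $s$ is the cell $(1,s)$. Its *query token* is the preceding cell, which lies in the same row.

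Fix sites $a<a'<b$ in sequence order. For $\xi\in\{0,1\}^{\mathcal F}$, form step 0 by putting $\xi$ on the free cells, 1 on the six markers of $a,a',b$, and 0 elsewhere. Evolve it with the rule $f\equiv0$. Let $\xi_s\in\{0,1\}^n$ be the free bits at site $s$.

Let $p_1,p_2$ be the key tokens of $a,a'$, and let $p_3$ be the query token of $b$. Define
$$\Delta(\xi)=S_{p_3p_1}-S_{p_3p_2}.$$

**Lemma C.1.** *If $\xi_a=\xi_b\ne\xi_{a'}$, then $\Delta(\xi)>0$. If $\xi_{a'}=\xi_b\ne\xi_a$, then $\Delta(\xi)<0$.*

*Proof.* For a matching circuit, this follows from the definition. Consider an exact copier and the first case; the second is symmetric.

Suppose that $i+\delta^-$ and $i+\delta^+$ both hold 1 in step 0. The first of these cells lies in $s+\mathcal N$ for some site $s$. The second is then within distance $3\rho$ of $s$, so it lies in the same box and hence in $s+\mathcal N$. Lexicographic comparison gives $i\ge s$ and $i\le s$. Thus $i=s$, and this site is one of $a,a',b$.

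Now use a rule with value $y\in\{0,1\}$ on the configuration of $a$, value $y'\in\{0,1\}$ on that of $a'$, and value 0 elsewhere. In the part of step 1 visible to $p_3$, only $p_1$ and $p_2$ can be nonzero. The Layer 2 attention weights do not depend on $y,y'$.

The logit of 1 minus the logit of 0 is therefore $g_0+\kappa(\alpha y+\alpha'y')$, where $\alpha,\alpha'$ are the weights on $p_1,p_2$ and $g_0,\kappa$ do not depend on $y,y'$. Correctness gives
$$g_0<0,\qquad g_0+\kappa\alpha>0,\qquad g_0+\kappa\alpha'<0 .$$
Hence $\kappa>0$ and $\alpha>\alpha'$, which means $\Delta(\xi)>0$. □

### C.2 Isolating three tokens

For a token $p$ in step 1, define $R_p:\mathbb R^{\mathcal F}\to\mathbb R^h$ by $(R_p\xi)_\gamma=\sum_{j\in\mathcal F}\alpha^\gamma_{pj}\xi_j$. This map does not depend on the choice of $a,a',b$. On test inputs, (1) equals a constant plus
$$\sum_\gamma(R_p\xi)_\gamma\,M^\gamma\big(\mathrm{emb}(1)-\mathrm{emb}(0)\big).$$
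So $o_p$ is the output of a ReLU network applied to $R_p\xi$.

**Lemma C.2 (Decoupling).** *There are sites $a<a'<b$, an assignment $\nu$ to the free cells of all other sites, and disjoint sets $Z_1,Z_2$ of those cells, with the following properties.*

1. *On test inputs that agree with $\nu$ outside $Z_1\cup Z_2$, the activation patterns at $p_1,p_2,p_3$ depend only on $\xi_a,\xi_{a'},\xi_b$, respectively.*
2. *Let $z$ have entries in $[-1,1]$ and be supported on the free cells of $a$ and $a'$. For each $t\in\{1,2\}$, some $z'\in[-1,1]^{Z_t}$ satisfies $R_{p_3}z'=R_{p_3}z$.*

*Proof.* **Step 1: Peeling.** Put $N_1=2^{5k}+k$ and $N_2=N_1+2hN_1+5k$. For each key or query token $p$, repeatedly remove a dominating basis from the family $(R_pe_j)_{j\in\mathcal F}$. This gives disjoint sets $I_1,\dots,I_{N_2}\subseteq\mathcal F$, each of size at most $h$. Each dominates all the cells that remain after its removal.

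Call the cells in the first $N_1$ sets *heavy* for $p$, and all other free cells *light*. In total, at most $hN_2\le2^{6k}$ cells are removed for $p$.

**Step 2: Choosing the sites.** Choose $a,a',b$ independently and uniformly from three consecutive groups of $2^{7k}$ sites. For each of $p_1,p_2,p_3$ and each of the other two chosen sites, the probability that the site contains a cell removed for that token is at most $2^{-k}$. Fix a choice for which none of these six events occurs.

**Step 3: Choosing the cancellation sets.** Consider the sets $I_{N_1+1},\dots,I_{N_2}$ of $p_3$. At most $2hN_1$ of them contain a cell that is heavy for $p_1$ or $p_2$. At most $k$ meet site $b$, and none meets $a$ or $a'$. Choose $4k$ of the rest, split them into two groups of $2k$, and let $Z_1,Z_2$ be the unions of the groups. Then $|Z_1\cup Z_2|\le4kh$, and these cells are light for all three tokens.

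For $z$ as in part 2, each chosen basis expresses $R_{p_3}z$ with coefficients of magnitude at most $2k$. Averaging over the $2k$ bases of one group proves part 2.

**Step 4: Choosing the background.** Fix $p\in\{p_1,p_2,p_3\}$. Freezing a realizable pattern of the earlier layers turns a unit's pre-activation into an affine function $g$ of $R_p\xi$. By (F4) and (5), there are at most $w\ell(w+1)^{h\ell}\le2^k$ such functions. Regard each as a function of $\xi$, and let $\mu_g$ be the largest magnitude of its coefficients on light cells.

Choose $\nu$ uniformly at random. For $y\in\{0,1\}^n$, let the *reference input* $\xi^p(y)$ have $y$ at the site of $p$, zero on the free cells of the other two chosen sites, and $\nu$ elsewhere.

Suppose $\mu_g>0$. By domination, each of $I_1,\dots,I_{N_1}$ contains a cell whose coefficient in $g$ has magnitude at least $\mu_g/h$. At least $2^{5k}$ of these cells lie outside the three chosen sites. By (F3),
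$$\Pr\big[\,|g(\xi^p(y))|\le6kh\mu_g\,\big]\le(12kh^2+1)\,2^{-5k/2}.$$
There are at most $3\cdot4^k$ triples $(p,g,y)$, and $3(12k^3+1)2^{-k/2}<1$. Fix $\nu$ for which none of these events occurs.

An input as in part 1, with $y$ at the site of $p$, differs from $\xi^p(y)$ in at most $2n+4kh\le6kh$ cells. All of them are light for $p$. So each $g$ changes by at most $6kh\mu_g$ and keeps its sign; if $\mu_g=0$, it does not change at all. By induction on the layers, the two inputs have the same activation pattern at $p$. □

## D Proof of the main theorem

**Proof roadmap.** We apply Theorem 4.2 to the three decoupled tokens together. We then use $Z_1$ and $Z_2$ to cancel the query's dependence on the two key neighborhoods, which leaves the slab contradiction of Section 4.2.

*Proof of Theorem 4.3.* Assume (5) and apply Lemma C.2. Write an input as $(x,x',x'',\zeta,\omega)$, listing its values on $a,a',b,Z_1,Z_2$. All other free cells stay at $\nu$. We use the same notation for differences of inputs, which vanish on those other cells.

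**Step 1: A common linear region.** Define
$$\Pi y=\big(R_{p_1}(y,0,0,0,0),\ R_{p_2}(0,y,0,0,0),\ R_{p_3}(0,0,y,0,0)\big)\in\mathbb R^{3h}.$$
Evaluated on their reference inputs, the three MLPs form one network on $\Pi y$, of depth $\ell$ and width at most $3w$. By (5),
$$3h\ell\log((3w+1)n)\le6h\ell\log((w+1)k)\le10^{-11}n .$$
Theorem 4.2 supplies $v$, the pairs $(y_i,u_i)$ and the coefficients $\vartheta_i$. Let $Y$ be the set of all vertices of its parallelograms.

By Lemma C.2(1), all three activation patterns are constant on binary inputs with $x,x',x''\in Y$. On these inputs,
$$\Delta(\xi)=\langle Q(\xi),K(\xi)\rangle$$
for fixed affine maps $Q$ and $K$, which we extend to real inputs. Here $Q=(o_{p_3},1)$, and $K$ collects the coefficients of $Q$ in the difference of the two bi-affine scores. The linear part $\dot Q$ vanishes on $\ker R_{p_3}$.

**Step 2: Swapping the keys.** Suppose $y,y+v\in Y$ and $x''\in\{y,y+v\}$. For binary $\zeta,\omega$, put
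$$\Gamma=\Delta(y+v,\,y,\,x'',\,\zeta,\,\omega)-\Delta(y,\,y+v,\,x'',\,\mathbf 1-\zeta,\,\omega).$$
By Lemma C.1, $\Gamma<0$ if $x''=y$, and $\Gamma>0$ if $x''=y+v$.

The midpoint and difference of the two inputs are
$$\mathbf m=\big(y+\tfrac v2,\ y+\tfrac v2,\ x'',\ \tfrac12\mathbf 1,\ \omega\big),\qquad\mathbf e=(v,\,-v,\,0,\,2\zeta-\mathbf 1,\,0).$$
Expanding the inner products gives
$$\Gamma=\langle\dot Q\mathbf e,K(\mathbf m)\rangle+\langle Q(\mathbf m),\dot K\mathbf e\rangle.\tag{6}$$
The right side is affine in $\zeta$ and in $\omega$ separately. It therefore keeps its strict sign for all $\zeta\in[0,1]^{Z_1}$ and $\omega\in[0,1]^{Z_2}$.

**Step 3: The slab.** By Lemma C.2(2), choose $\zeta\in[0,1]^{Z_1}$ with $R_{p_3}\mathbf e=0$. This choice depends only on $v$, and it removes the first term of (6). Define
$$\Lambda(u)=\langle\dot Q(0,0,u,0,0),\dot K\mathbf e\rangle,$$
which is a linear function of $\Pi u$.

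Let $G(y,\omega)$ be the value of (6) at $x''=y$. Its value at $x''=y+v$ is $G(y,\omega)+\Lambda(v)$. Hence, whenever $y,y+v\in Y$ and $\omega\in[0,1]^{Z_2}$,
$$-\Lambda(v)<G(y,\omega)<0.\tag{7}$$
In particular, $\Lambda(v)>0$.

**Step 4: The contradiction.** For each $i$, Lemma C.2(2) gives $\omega,\omega'\in[0,1]^{Z_2}$ with
$$R_{p_3}(u_i,u_i,0,0,\omega'-\omega)=0 .$$
It follows that $G(y_i+u_i,\omega')-G(y_i,\omega)=\Lambda(u_i)$. Both values of $G$ satisfy (7), so $|\Lambda(u_i)|<\Lambda(v)$. Therefore
$$0<\Lambda(v)=\sum_i\vartheta_i\Lambda(u_i)\le\tfrac12\Lambda(v),$$
which is impossible. Thus (5) is false. □

## E The construction

*Proof of Theorem 4.4.* Put $q=\lceil\log V\rceil$, $m=\lceil2k/h\rceil$ and $g=\lceil m/\ell\rceil=\lceil2k/(h\ell)\rceil$. Embed each state by its $q$-bit code, and each separator by zero.

**Step 1: Routing.** Give each position $hm$ slots. The first $k$ point to the cells of its own configuration, and the next $k$ point to those of its target. Undefined or surplus slots point to the first token. Each head receives $m$ slots, with desired weights $2^j/(2^m-1)$ for $0\le j<m$. If several slots point to one position, add their weights.

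Let $P$ be the set of positions used by one head at one token. Let $\phi$ be a polynomial of degree below $|P|$ that interpolates the natural logarithms of the desired weights. Score position $p'$ by
$$\phi(p')-\lambda\prod_{p''\in P}(p'-p'')^2 .$$
This is the inner product of a position-dependent coefficient vector with $(1,p',\dots,(p')^{2m})$. All heads together need $O(hm)=O(k)$ positional coordinates. As $\lambda\to\infty$, the softmax tends to the desired weights.

Scale the values by $2^m-1$. For large finite $\lambda$, each of the $hq$ output coordinates is within $1/4$ of an integer whose binary digits are the routed code bits.

**Step 2: Decoding.** Write each such integer with $\ell$ digits in base $2^g$. Each hidden layer extracts the leading remaining digit. Let $z$ be the current remainder and $\pi$ the place value of that digit. For $1\le t<2^g$,
$$\mathrm{ReLU}\big(2(z-t\pi)+\tfrac32\big)-\mathrm{ReLU}\big(2(z-t\pi)+\tfrac12\big)=\mathbf 1[\text{digit}\ge t].$$
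The digit and each of its bits are affine in these indicators. Subtracting $\pi$ times the digit gives the next remainder, with the same error of at most $1/4$. Each layer uses fewer than $2hq\,2^g$ units, and all code bits are recovered exactly.

**Step 3: Retrieval.** Write the recovered bits as $\pm1$. Use a token's own $kq$ bits as its key, and its target's bits as its query. A matching precedent scores $kq$, and a non-matching precedent scores at most $kq-2$. One further positional coordinate subtracts 2 from the score of every token that is not a precedent. The circuit therefore matches, and its scores at queries in step 1 depend only on step 0.

Let $\psi(s)_{s'}$ be the inner product of the $\pm1$ codes of $s$ and $s'$, giving separators the code of state 0. For each state $s$, this is uniquely maximized at $s'=s$. Multiply the scores by a large constant. Whenever a matching precedent exists, attention concentrates on the matching precedents, all of which carry the correct state. There are finitely many inputs, so one finite constant makes every such prediction correct.

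The residual stream uses $O(k+hq+kq)=O(k\log V)$ coordinates. □
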